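# The Limits of Univariate Loss Minimization in Multilabel Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted univariate losses are known to be consistent for the normalized rank loss in multilabel classification. Their weights, however, depend on all $m$ labels. We determine how far this dependence can be reduced, by studying arbitrary surrogates that are sums of terms involving at most $k$ labels each. A consistent surrogate of this kind exists if and only if $k\ge 2\lfloor m/2\rfloor-1$. For $\sqrt m\ll k\ll m$, the smallest worst-case regret left in the limit of infinite data is $\exp(-(1+o(1))k^2/(2m))$. For $k\ll\sqrt m$, every such surrogate can be as bad as random guessing, although the Bayes risk is close to zero. We also determine, up to logarithmic factors, the minimax regret of learning from $n$ examples with $k$ adaptively inspected labels each. The square-root rate of convergence turns out to require half of the labels.

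## 1. Introduction

In *multilabel classification* (MLC), each instance comes with a subset of $m$ possible labels. A learner is often asked to sort these labels, and is charged the fraction of pairs in which an irrelevant label precedes a relevant one. This quantity is the *normalized rank loss*.

Gao & Zhou (2011) showed that the usual convex surrogates on pairs of labels are inconsistent for the rank loss. Dembczyński et al. (2012) then proved that weighted *univariate* exponential and logistic losses are consistent, with square-root regret bounds. Their key observation is that the rank regret depends on the distribution only through one weighted marginal per label.

Each term of these losses involves a single score, but not a single label. Its weight is a function of the number of relevant labels, and computing it takes the entire label vector. A natural improvement would be a loss whose terms involve one label each, or at least only a few. Such a loss could be trained on examples for which only a few labels have been checked.

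In this paper, we determine how much of this improvement is possible. Say that a surrogate has *order* $k$ if each of its terms involves at most $k$ labels. We show that consistency requires order exactly $2\lfloor m/2\rfloor-1$. A small limiting regret $\delta$ is much cheaper, as it requires order about $\sqrt{2m\ln(1/\delta)}$. Order $o(\sqrt m)$ is asymptotically useless in the worst case. The lower bounds need no convexity and allow any output space and decoder, whereas the upper bounds use a convex loss that is separable in the scores.

With finite samples, many more labels are needed. If $k$ labels of each of $n$ examples may be inspected, and $m\le n\le me^{\sqrt m}$, the minimax regret is

$$
(m/n)^{\frac12\min\{1,\;k/(m-k)\}}
$$

up to logarithmic factors. This is a special case of a formula that covers every $n\ge m$.

Section 2 introduces the setting. The results are proved in Section 3 and compared with earlier work in Section 4. Section 5 gives numerical examples, and Section 6 concludes.

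## 2. Multilabel Ranking

Let $P$ be a distribution on $\mathcal X\times\mathcal Y$, where $\mathcal Y=\{0,1\}^m$ and $m\ge4$. We write $s=\sum_i y_i$ for the number of relevant labels in $y$, and put $\bar m=2\lfloor m/2\rfloor$. Norms are Euclidean, and $c,C$ denote positive universal constants.

### 2.1. Rank Loss and Regret

The normalized rank loss of a score vector $h\in\mathbb R^m$ is

$$
\ell_{\rm rnk}(y,h)=w(y)\sum_{(i,j):\,y_i>y_j}\Big([\![h_i<h_j]\!]+\tfrac12[\![h_i=h_j]\!]\Big),\qquad w(y)=\frac1{s(m-s)},
$$

with $w(y)=0$ if $s\in\{0,m\}$. It takes values in $[0,1]$. The *risk* of a predictor is its expected loss, and its *regret* is the excess of the risk over its infimum, the *Bayes risk*. We write $\mathrm{Reg}_{\rm rnk}$ for the rank regret and $\mathrm{Reg}_\ell$ for the regret under another loss $\ell$.

Define the centered ranks $r_i(h)=\frac12\sum_j\operatorname{sign}(h_i-h_j)$. They sum to zero and satisfy $|r_i(h)|\le m/2$. For $v\in\mathbb R^m$,

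$$
\langle r(h),v\rangle=\tfrac12\sum_{i<j}\operatorname{sign}(h_i-h_j)(v_i-v_j), \tag{1}
$$

which is maximized by $h=v$. For $0<s<m$, we have $\ell_{\rm rnk}(y,h)=\frac12-w(y)\langle r(h),y\rangle$. In terms of the weighted marginals $\Delta=\mathbb E[w(Y)Y\mid x]$, the conditional regret is therefore

$$
\mathrm{Reg}_{\rm rnk}(h,P\mid x)=\langle r(\Delta)-r(h),\Delta\rangle. \tag{2}
$$

This is a form of Lemma 3.1 of Dembczyński et al. (2012).

### 2.2. Order and Bias of a Surrogate

A *surrogate* consists of a set $\mathcal U$, a loss $\ell:\mathcal Y\times\mathcal U\to\mathbb R$ that is bounded below, and a decoder $\mathrm{dec}:\mathcal U\to\mathbb R^m$. It has *order* $k$ if it can be written as

$$
\ell(y,u)=\sum_{S\subseteq\{1,\dots,m\},\ |S|\le k}\ell_S(y_S,u).
$$

Unweighted univariate losses have order 1, and unweighted pairwise losses have order 2. The *bias* of a surrogate is

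$$
\sup_P\ \lim_{\delta\downarrow0}\ \sup\big\{\mathrm{Reg}_{\rm rnk}(\mathrm{dec}\circ f,P):\ f:\mathcal X\to\mathcal U,\ \mathrm{Reg}_\ell(f,P)\le\delta\big\}.
$$

Thus consistency means zero bias. We let $B(m,k)$ be the infimum of the bias over all surrogates of order $k$.

### 2.3. Partially Annotated Examples

To isolate the cost of missing labels, consider a single instance, so that $P$ is a distribution on $\mathcal Y$. A learner processes $n$ independent draws from $P$, one after another, and inspects at most $k$ labels of each. It may choose every label at random and in light of all previous answers. It then outputs a score vector. We let $\mathcal R(m,k,n)$ be the minimax expected rank regret. Lower bounds for a single instance apply to every instance space.

We will use the following observation. Suppose that finitely many distributions on $\mathcal Y$ have the same *$k$-marginals*, that is, they agree on every set of $k$ labels. Suppose also that every $h$ has rank regret at least $\eta$ on average over them. Then

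$$
B(m,k)\ge\eta\qquad\text{and}\qquad \mathcal R(m,k,n)\ge\eta\ \text{ for all } n. \tag{3}
$$

Indeed, a surrogate of order $k$ has the same risk, and hence the same minimizing sequences, under all these distributions. Likewise, the observations of a learner have the same law under all of them.

## 3. Main Results

Our theorems rest on three auxiliary steps. Section 3.1 describes the effect of subsampling labels in a basis of orthogonal polynomials. Section 3.2 uses the polynomials of low degree to build a surrogate, and Section 3.3 uses those of high degree to build hard distributions. We combine these steps to bound the bias in Section 3.4 and the minimax regret in Section 3.5.

The bounds are expressed through

$$
\gamma_N(j)=\binom{2N}{N+j}\Big/\binom{2N}{N}=\prod_{i=1}^j\frac{N-i+1}{N+i},
$$

which is zero for $j>N$. For $0\le j\le N$,

$$
\Lambda_N(j):=-\ln\gamma_N(j)=\sum_{i=1}^j2\operatorname{artanh}\frac{2i-1}{2N+1}\ \ge\ \frac{j^2}{N+1/2}. \tag{4}
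$$

If $j\le N/2$, the two sides of the inequality differ by $O(j^4/N^3)$. For $K\le N$, the ratio $\gamma_K(j)/\gamma_N(j)$ is non-increasing in $j$.

### 3.1. Subsampling Labels Suppresses High Degrees

The discrete Chebyshev polynomials, or Hahn polynomials with both parameters zero, are

$$
Q_j(s;N)=\sum_{l=0}^j(-1)^l\binom jl\binom{j+l}l\frac{\binom sl}{\binom Nl},\qquad 0\le j\le N.
$$

We use the following classical facts (Koekoek et al., 2010, Section 9.5). The polynomial $Q_j$ has degree $j$, with $Q_j(0;N)=1$ and $Q_j(N;N)=(-1)^j$. The $Q_j$ are orthogonal as vectors indexed by $\{0,\dots,N\}$, and

$$
\omega_N(j):=\|Q_j(\cdot\,;N)\|^{-2}=\frac{2j+1}{N+j+1}\,\gamma_N(j).
$$

Suppose that $s$ of $N$ labels are relevant, and let $t$ count the relevant labels in a uniformly random subset of size $K$. Since $\mathbb E\binom tl/\binom Kl=\binom sl/\binom Nl$ for $l\le K$,

$$
\mathbb E\,Q_j(t;K)=Q_j(s;N),\qquad j\le K. \tag{5}
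$$

We identify a real function $\mu$ on $\{0,\dots,N\}$ with the signed measure on $\{0,1\}^N$ that spreads $\mu(s)$ evenly over the vectors with $s$ ones. The mass of the event that $K$ given coordinates contain $t$ ones is

$$
\mu_K(t)=\sum_s\mu(s)\binom st\binom{N-s}{K-t}\Big/\binom NK. \tag{6}
$$

**Lemma 3.1.** *Let $K\le N$, and let $\mu$ be orthogonal to all polynomials of degree less than $j$. If $K<j$, then $\mu_K=0$. Otherwise,*

$$
\|\mu_K\|^2\le\frac{N+j+1}{K+j+1}\cdot\frac{\gamma_K(j)}{\gamma_N(j)}\,\|\mu\|^2 .
$$

*Proof.* Put $b_i=\langle\mu,Q_i(\cdot\,;N)\rangle$. By (5), also $b_i=\langle\mu_K,Q_i(\cdot\,;K)\rangle$ for $i\le K$. Hence $\|\mu_K\|^2=\sum_{i=j}^K\omega_K(i)b_i^2$ and $\|\mu\|^2=\sum_{i=j}^N\omega_N(i)b_i^2$. The ratio $\omega_K(i)/\omega_N(i)$ is non-increasing in $i$, and its value at $i=j$ is the stated factor. $\square$

For even $D\ge0$, define

$$
T_D=\sum_{\substack{D\le j\le m\\ j\text{ even}}}\omega_m(j)\,Q_j(\cdot\,;m),\qquad \tau_D=\sum_{\substack{D\le j\le m\\ j\text{ even}}}\omega_m(j).
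$$

Direct calculation gives

$$
\omega_m(j)=\gamma_m(j)-\gamma_m(j+1)=\tfrac jm\gamma_m(j)+\tfrac{j+1}m\gamma_m(j+1).
$$

Thus both $\sum_{j\ge D}\omega_m(j)$ and $\sum_{j\ge D}(-1)^j\omega_m(j)$ telescope. Averaging the two sums, we obtain

$$
\|T_D\|^2=T_D(0)=T_D(m)=\tau_D=\frac{m+D}{2m}\gamma_m(D)\in\big[\tfrac12\gamma_m(D),\,\gamma_m(D)\big]. \tag{7}
$$

In particular, $T_0(0)=T_0(m)=\|T_0\|^2=\frac12$, so $T_0$ vanishes on $\{1,\dots,m-1\}$.

### 3.2. Polynomial Weights Are Sufficient Up to a Small Bias

Fix an even $D$ with $2\le D\le\bar m+2$, and let

$$
R(s)=\frac1{1/2-\tau_D}\sum_{\substack{j\le D-2\\ j\text{ even}}}\omega_m(j)\,Q_j(s;m). \tag{8}
$$

Since $R(0)=R(m)=1$, the quotient $q(s)=(1-R(s))/(s(m-s))$ is a polynomial. It will take the place of the weight $w$. Define

$$
a_i(y)=q(s)(my_i-s),\qquad \ell_D(y,h)=\sum_{i=1}^m\big(h_i^2-2h_ia_i(y)\big).
$$

The loss $\ell_D$ is convex and separable in the scores. For $D\ge4$, each $a_i$ is a polynomial in $y$ of degree at most $D-3$, so $\ell_D$ has order $D-3$.

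**Lemma 3.2.** *For every $h\in\mathbb R^m$,*

$$
\mathrm{Reg}_{\rm rnk}(h,P\mid x)\le4\sqrt{\gamma_m(D)}+\sqrt m\,\big\|h-\mathbb E[a(Y)\mid x]\big\|.
$$

*Consequently, every predictor satisfies $\mathrm{Reg}_{\rm rnk}\le4\sqrt{\gamma_m(D)}+\sqrt{m\,\mathrm{Reg}_{\ell_D}}$.*

*Proof.* We may assume $\gamma_m(D)\le1/4$, as the regret is at most 1. For integers $0<s<m$, we have $R(s)=-T_D(s)/(1/2-\tau_D)$, and (7) gives $|R(s)|\le4\sqrt{\gamma_m(D)}$.

Let $v=r(\Delta)-r(h)$ and $b=\mathbb E[a(Y)\mid x]$. The coordinates of $v$ sum to zero, so for every $y$,

$$
w(y)\langle v,y\rangle=R(s)\,w(y)\langle v,y\rangle+\tfrac1m\langle v,a(y)\rangle .
$$

Here $|w(y)\langle v,y\rangle|\le1$, since it is a difference of two rank losses. By (2), the regret is at most $4\sqrt{\gamma_m(D)}+\langle v,b\rangle/m$. By (1), $\langle v,h\rangle\le0$, and hence $\langle v,b\rangle\le\langle v,b-h\rangle\le m^{3/2}\|b-h\|$.

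The conditional regret of $\ell_D$ equals $\|h-b\|^2$, so the second claim follows from Jensen's inequality. $\square$

### 3.3. Label Dependence Can Hide the Bayes Ranking

We now turn a function $\mu$ on $\{0,\dots,m\}$ into a family of ranking problems. The cost of confusing these problems is governed by

$$
M(\mu)=\sum_{s=1}^{m-1}\mu(s),
$$

while the information available to the learner is governed by $\mu_{k+1}$.

**Lemma 3.3.** *Let $1\le k<m$, $M(\mu)>0$, and $\sum_ss|\mu(s)|\le1/2$.*

*(a) If $\mu_{k+1}=0$, then $B(m,k)\ge M(\mu)/9$.*

*(b) If $\sum_tt^3\mu_{k+1}(t)^2\le c_0m/n$ with $c_0=1/12000$, then $\mathcal R(m,k,n)\ge M(\mu)/18$.*

*Proof.* We start with a background distribution. Draw $U\in[0,1]$ with density $(k+1)/(1+ku)^2$, and make each label relevant independently with probability $U$. Let $\nu$ be the resulting law of $s$. If $V$ has the $\mathrm{Beta}(t+1,k-t+1)$ distribution, Jensen's inequality gives

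$$
\nu_k(t)=\mathbb E(1+kV)^{-2}\ge(t+2)^{-2}. \tag{9}
$$

Let $p=\lfloor m/2\rfloor\ge m/3$. Consider all vectors $\theta$ with $\theta_{2l-1}=-\theta_{2l}\in\{-1,1\}$ for $l\le p$, and $\theta_m=0$ if $m$ is odd. With $\kappa=1-\sum_ss|\mu(s)|\ge1/2$, put

$$
P_\theta(y)=\binom ms^{-1}\Big(\kappa\,\nu(s)+s|\mu(s)|+\mu(s)\langle\theta,y\rangle\Big).
$$

We have $|\langle\theta,y\rangle|\le s$, and $\langle\theta,y\rangle$ averages to zero over the vectors with $s$ ones. Thus $P_\theta$ is a probability distribution, and $P_\theta\ge\nu/2$ as measures on $\mathcal Y$.

The average of $y_i\langle\theta,y\rangle$ over the vectors with $s$ ones is $\theta_is(m-s)/(m(m-1))$. The weight $w$ cancels the factor $s(m-s)$. Hence $\Delta_i$ equals $M(\mu)\theta_i/(m(m-1))$ plus a term independent of $i$. Since $\langle r(\theta),\theta\rangle\ge p^2$ by (1), equation (2) gives

$$
\mathrm{Reg}_{\rm rnk}(h,P_\theta)\ge\frac{M(\mu)}{m(m-1)}\Big(p^2-\langle r(h),\theta\rangle\Big). \tag{10}
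$$

Next, fix a set $S$ of $k$ labels and a pattern $z\in\{0,1\}^S$ with $t$ ones. Let $\mu[z,e]$ be the $\mu$-mass of the event $\{y_S=z,\ y_i=e\}$, which is the same for all $i\notin S$. Explicitly,

$$
\binom kt\mu[z,0]=\frac{k+1-t}{k+1}\,\mu_{k+1}(t),\qquad \binom kt\mu[z,1]=\frac{t+1}{k+1}\,\mu_{k+1}(t+1).
$$

Since $\sum_{i\notin S}\theta_i=-\sum_{i\in S}\theta_i$, the probability $P_\theta(Y_S=z)$ equals a term independent of $\theta$ plus $\langle\theta,\psi\rangle$, where

$$
\psi_i=z_i\,\mu[z,0]-(1-z_i)\,\mu[z,1]\quad(i\in S),\qquad\psi_i=0\quad(i\notin S).
$$

It follows that

$$
\|\psi\|^2\le\binom kt^{-2}\Big(t\,\mu_{k+1}(t)^2+(t+1)\,\mu_{k+1}(t+1)^2\Big). \tag{11}
$$

In case (a), all $P_\theta$ therefore have the same $k$-marginals. Averaging (10) over $\theta$ and applying (3) proves the claim.

For (b), we use Assouad's method (see Tsybakov, 2009). Draw $\theta$ uniformly. We may assume that the learner is deterministic and inspects exactly $k$ distinct labels per example. Given the past, its treatment of the next example is a decision tree. Each leaf is an event $\{Y_S=z\}$, and exactly $\binom kt$ leaves have $t$ ones.

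Let $\theta^l$ be $\theta$ with the signs of the $l$-th pair reversed. At every leaf,

$$
\sum_{l=1}^p\big(P_\theta(Y_S=z)-P_{\theta^l}(Y_S=z)\big)^2=4\sum_{l=1}^p(\psi_{2l-1}-\psi_{2l})^2\le8\|\psi\|^2 .
$$

By (9), this leaf has probability at least $\big(2(t+2)^2\binom kt\big)^{-1}$ under each $P_{\theta^l}$. We bound the Kullback–Leibler divergence by the $\chi^2$ divergence and use (11). The $p$ divergences between the leaf distributions then sum to at most

$$
16\sum_{t=0}^k(t+2)^2\Big(t\,\mu_{k+1}(t)^2+(t+1)\,\mu_{k+1}(t+1)^2\Big)\le208\sum_tt^3\mu_{k+1}(t)^2 .
$$

Let $\mathbb P_\theta$ be the law of all observations. The chain rule gives $\sum_l\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^l})\le208c_0m$ for every $\theta$. The output $h$ satisfies $|r_{2l-1}(h)-r_{2l}(h)|\le m$, so the inequalities of Pinsker and Cauchy–Schwarz yield

$$
\mathbb E\langle r(h),\theta\rangle\le m\,\mathbb E\sum_{l=1}^p\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^l})\le m\sqrt{104\,c_0\,mp}\le p^2/2 .
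$$

Together with (10), this proves (b). $\square$

It remains to find a function $\mu$ that is orthogonal to polynomials of low degree and has a large $M(\mu)$. The function $-T_D$ is a natural candidate, but we also need control at large values of $s$. We obtain it by multiplying with a polynomial of low degree.

**Lemma 3.4.** *Let $0\le J\le m$ and $1\le A\le\min\{J+3,\bar m\}$ be integers, and put $H=1+J^2/m$. There is a function $\mu$, orthogonal to all polynomials of degree less than $A$, such that*

$$
\sum_ss^4\mu(s)^2\le1,\qquad\sum_ss|\mu(s)|\le\tfrac32,\qquad M(\mu)\ge cH^{-4}\sqrt{\gamma_m(J)} .
$$

*Proof.* Let $d=\max\{1,\lfloor\frac14\sqrt{m/H}\rfloor\}$, so that $m/d^2\le64H$. Let $D$ be the smallest even integer with $D\ge A+2d-2$. Then $D\le J+2d+2$. We claim that

$$
D\le m\qquad\text{and}\qquad\gamma_m(D)\ge cH^{-4}\gamma_m(J). \tag{12}
$$

If $d=1$, then $D\le\min\{\bar m,J+4\}$ and $m\le64H$. Each factor in the product defining $\gamma_m(D)$ is at least $1/(2m)$, which gives (12). If $d\ge2$, then $d^2\le m/16$ and $dJ\le m/4$. Hence $D\le J+3d\le m/4$, and

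$$
\ln\frac{\gamma_m(J)}{\gamma_m(D)}\le\sum_{i=J+1}^{J+3d}\frac{2i-1}{m-i+1}\le\frac{2(6dJ+9d^2)}m<5 .
$$

This proves (12) in both cases.

Writing $s=m\sin^2\varphi$, define the Fejér kernel

$$
F(s)=\Big(\frac{\sin d\varphi}{d\sin\varphi}\Big)^2 .
$$

It is a polynomial in $s$ of degree $d-1$, with $F(0)=1$ and $0\le sF(s)\le m/d^2$ on $[0,m]$. Put

$$
\mu(s)=-\Big(\frac{d^2}m\Big)^2\,\frac{F(s)^2\,T_D(s)}{\sqrt{\tau_D}} .
$$

Multiplying a polynomial of degree less than $A$ by $F^2$ gives a polynomial of degree less than $D$, which is orthogonal to $T_D$. This proves the orthogonality of $\mu$. The first inequality follows from (7), and the second follows from the first by Cauchy–Schwarz. Finally, $\sum_s\mu(s)=0$, so

$$
M(\mu)=-\mu(0)-\mu(m)\ge(d^2/m)^2\sqrt{\tau_D}.
$$

The third inequality now follows from (7) and (12). $\square$

### 3.4. The Smallest Bias of a Surrogate of Order $k$

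We can now state how many labels the terms of a surrogate must involve.

**Theorem 3.1.** *A consistent surrogate of order $k\ge1$ exists if and only if $k\ge\bar m-1$. For $1\le k\le\bar m-2$,*

$$
\frac{c\,\beta}{\ln^4(e/\beta)}\le B(m,k)\le4\beta,\qquad\text{where }\ \beta=\sqrt{\binom{2m}{m+k}\Big/\binom{2m}m}.
$$

*Both positive statements hold for a convex loss that is separable in the scores.*

*Proof.* The loss $\ell_{\bar m+2}$ has order $\bar m-1$. It is consistent by Lemma 3.2, since $\gamma_m(\bar m+2)=0$.

Let $k\le\bar m-2$, and take the even $D\in\{k+2,k+3\}$. Then $\ell_D$ has order $k$ and bias at most $4\sqrt{\gamma_m(D)}\le4\beta$.

For the lower bound, apply Lemma 3.4 with $J=k$ and $A=k+2$. Lemma 3.1 gives $\mu_{k+1}=0$, so Lemma 3.3(a) applies to $\mu/3$ and gives $B(m,k)\ge cH^{-4}\beta$. By (4), $H\le3\ln(e/\beta)$. In particular, $B(m,k)>0$. $\square$

By (4), we obtain $B(m,k)=\exp(-(1+o(1))k^2/(2m))$ whenever $k/\sqrt m\to\infty$ and $k/m\to0$. Hence, as $\delta\to0$ with $\ln(1/\delta)=o(m)$, the smallest order that permits bias $\delta$ is $(1+o(1))\sqrt{2m\ln(1/\delta)}$.

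For $k\le\sqrt m$, Theorem 3.1 gives a constant lower bound, and one might hope that this constant is small. The next construction shows that it approaches $1/2$, which is the guarantee obtained by ignoring the data.

**Theorem 3.2.** *Let $g\ge2$ and $k\ge1$ be integers with $g^3k^2\le m$. There are $g$ distributions on $\mathcal Y$ with the same $k$-marginals, each with Bayes risk at most $8/g$, on which every score vector has average rank risk at least $1/2-4/g$. In particular, if $k=o(\sqrt m)$, then $B(m,k)\to1/2$, and $\mathcal R(m,k,n)\to1/2$ uniformly in $n$.*

*Proof.* Let $b=\lfloor m/g\rfloor\ge g^2k^2$. We first construct two distributions on $b$ labels, following Špalek (2008) and Bun & Thaler (2015). On the $k+2$ points $Z=\{0,1\}\cup\{g^2j^2:1\le j\le k\}$, put

$$
\xi(z)=\prod_{z'\in Z\setminus\{z\}}(z-z')^{-1}.
$$

These are the coefficients of a divided difference of order $k+1$, so $\xi$ is orthogonal to all polynomials of degree at most $k$. The values $\xi(0)$ and $\xi(1)$ have opposite signs. From $\prod_{1\le i\le k,\,i\ne j}|j^2-i^2|=(k+j)!(k-j)!/(2j^2)$, we get

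$$
\sum_{j=1}^k\frac{|\xi(g^2j^2)|}{|\xi(0)|}=\sum_{j=1}^k\frac{2\gamma_k(j)}{g^2j^2-1}\le\frac7{g^2}.
$$

The positive and negative parts of $\xi$ have equal mass, which is at least $|\xi(0)|$. Normalizing them gives two distributions $P_0,P_1$ on $\{0,1\}^b$, whose $k$-marginals agree by Lemma 3.1. We index them so that, under $P_e$, exactly $e$ labels are relevant with probability at least $1-7/g^2$.

Now form $g$ disjoint blocks of $b$ labels, and make all remaining labels irrelevant. Under $P^{(i)}$, the blocks are independent, block $i$ follows $P_1$, and the others follow $P_0$. These $g$ distributions have the same $k$-marginals.

Under $P^{(i)}$, with a probability that is at least $1-7/g$ and independent of $i$, a single label is relevant and lies in block $i$. It is then uniformly distributed on that block. Using the indicator of block $i$ as the score vector shows that the Bayes risk is at most $\frac{b-1}{2(m-1)}+\frac7g\le\frac8g$.

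If $i$ is drawn uniformly, then on the same event the relevant label is uniform on all $gb$ labels in the blocks. Every score vector then has conditional expected loss at least $\frac{gb-1}{2(m-1)}\ge\frac12-\frac1{2g}$. Its average risk is thus at least $\frac12-\frac4g$.

The last claim follows from (3) with $g\to\infty$, because constant scores have regret at most $1/2$. $\square$

### 3.5. Minimizing Rank Loss with Partial Annotation

A surrogate of order $k$ can be estimated from $k$ random labels per example, but the variance may be large. Our second main result shows how much of this cost is unavoidable.

**Theorem 3.3.** *Let $1\le k\le\bar m-2$ and $n\ge m$. Define*

$$
J=\max\Big\{0\le j\le k:\ \frac{\gamma_m(j)}{\gamma_k(j)}\le\frac nm\Big\},\qquad\varepsilon=\max\Big\{\sqrt{m/n},\ \sqrt{\gamma_m(J)}\Big\}.
$$

*Then*

$$
\frac{c\,\varepsilon}{\ln^5(e/\varepsilon)}\le\mathcal R(m,k,n)\le C\varepsilon\sqrt{\ln(e/\varepsilon)} .
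$$

*The upper bound is attained by inspecting uniformly random sets of $k$ labels.*

*Proof.* We begin with the upper bound, for which we may assume $\varepsilon\le1/2$. Let $D$ be the smallest positive even integer with $\gamma_m(D)<\varepsilon^2$. Then $\gamma_m(D-2)\ge\varepsilon^2\ge\gamma_m(J)$. It follows that $D-2\le J\le k$ and, by (4), that $(D-1)^2\le Cm\ln(e/\varepsilon)$. Put

$$
G(t)=1-\frac1{1/2-\tau_D}\sum_{\substack{j\le D-2\\ j\text{ even}}}\omega_m(j)\,Q_j(t;k),
$$

and note that $G(0)=G(k)=0$.

For each example, inspect $k$ random labels, and let $t$ be the number of relevant ones among them. If $t\in\{0,k\}$, set $\hat a=0$. Otherwise, set $\hat a_i=G(t)/t$ for inspected relevant labels, $\hat a_i=-G(t)/(k-t)$ for inspected irrelevant labels, and $\hat a_i=0$ for all others. The learner outputs the average of the $n$ vectors $\hat a$.

Fix $y$ with $0<s<m$. By (5) and (8), the sum of $\hat a_i$ over the relevant labels has expectation $\mathbb E\,G(t)=1-R(s)$, and the sum over the irrelevant labels has the opposite expectation. By symmetry within these two groups, $\mathbb E[\hat a\mid y]=a(y)$. This also holds for $s\in\{0,m\}$, where both sides vanish. Since $\|\hat a\|^2\le2G(t)^2$, Lemma 3.2 bounds the expected regret by

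$$
4\varepsilon+\sqrt{2m/n}\,\max_t|G(t)|. \tag{13}
$$

To bound $G$, consider $f(j)=\gamma_m(j)^2/\gamma_k(j)$. By (4) and the identity $2\operatorname{artanh}v=\operatorname{artanh}\frac{2v}{1+v^2}$, we have $f(j)\ge f(j-1)$ if and only if

$$
1+\Big(\frac{2j-1}{2m+1}\Big)^2\ge\frac{2(2k+1)}{2m+1}.
$$

Once this condition holds, it holds for all larger $j$. Therefore $f(j)\le\max\{f(0),f(J)\}\le\varepsilon^2n/m$ for $j\le J$. By orthogonality and $\tau_D\le1/4$,

$$
\|1-G\|^2\le16\sum_{j\le D-2}\frac{\omega_m(j)^2}{\omega_k(j)}\le16\sum_{j\le D-2}\frac{2j+1}{m}f(j)\le C\,\frac nm\,\varepsilon^2\ln(e/\varepsilon).
$$

Substituting $\max_t|G(t)|\le1+\|1-G\|$ into (13) proves the upper bound.

For the lower bound, first let $\mu$ equal $\sqrt{c_0m/n}$ at $s=1$ and zero elsewhere. Lemma 3.3(b) gives $\mathcal R(m,k,n)\ge c\sqrt{m/n}$. We may thus assume $\varepsilon^2=\gamma_m(J)$, so that $H=1+J^2/m\le3\ln(e/\varepsilon)$. Take $\mu$ from Lemma 3.4 with $A=\min\{J+3,k+2\}$. We claim that

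$$
\sum_tt^3\mu_{k+1}(t)^2\le4Hm/n. \tag{14}
$$

If $J\ge k-1$, then $A=k+2$ and $\mu_{k+1}=0$. Otherwise, $A=J+3$, and we put $j=J+1\le k-1$. Write $(s)_1=s$ and $(s)_2=s(s-1)$. For $l\in\{1,2\}$, define $\mu^{(l)}$ on $\{0,\dots,m-l\}$ by $\mu^{(l)}(s-l)=(s)_l\,\mu(s)$. This function has norm at most 1 and is orthogonal to all polynomials of degree less than $j$. By (6), for $t\ge l$,

$$
(t)_l\,\mu_{k+1}(t)=\frac{(k+1)_l}{(m)_l}\,\mu^{(l)}_{k+1-l}(t-l).
$$

Apply Lemma 3.1 with $N=m-l$ and $K=k+1-l$. Its first factor is at most $m/(k+1)$, whereas the square of $(k+1)_l/(m)_l$ is at most $(k+1)/m$. Hence

$$
\sum_t(t)_l^2\,\mu_{k+1}(t)^2\le\frac{\gamma_{k+1-l}(j)}{\gamma_{m-l}(j)} .
$$

The identity $\gamma_{N-1}(j)=(1-j^2/N^2)\gamma_N(j)$ and the maximality of $J$ give

$$
\frac{\gamma_{k-1}(j)}{\gamma_{m-2}(j)}\le\frac{\gamma_k(j)}{\gamma_{m-1}(j)}\le\Big(1+\frac{j^2}m\Big)\frac{\gamma_k(j)}{\gamma_m(j)}\le2H\,\frac mn .
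$$

Since $t^3\le(t)_1^2+(t)_2^2$ for non-negative integers $t$, this proves (14). We can therefore apply Lemma 3.3(b) to $\sqrt{c_0/(4H)}\,\mu$, and obtain $\mathcal R(m,k,n)\ge cH^{-9/2}\varepsilon$. $\square$

For sufficiently large $n$, the rate $\varepsilon$ equals the quantity $\beta$ of Theorem 3.1. For moderate $n$, it is a power of $m/n$.

**Corollary 3.1.** *If, in addition, $n\le me^{\sqrt m}$, then Theorem 3.3 holds with*

$$
\varepsilon=(m/n)^{\frac12\min\{1,\;k/(m-k)\}} .
$$

*Proof.* Let $\lambda=\ln(n/m)\le\sqrt m$. It suffices to show that

$$
\min\{\lambda,\Lambda_m(J)\}=\lambda\min\Big\{1,\frac k{m-k}\Big\}+O(1). \tag{15}
$$

By (4) and the convexity of $\operatorname{artanh}$ on $[0,1)$, we have $(2m+1)\Lambda_m(J)\le(2k+1)\Lambda_k(J)$. Since $\Lambda_k(J)\le\Lambda_m(J)+\lambda$,

$$
\Lambda_m(J)\le\lambda\,\frac{k+1/2}{m-k}. \tag{16}
$$

This gives the upper bound in (15).

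For the lower bound, we may assume $k\le m/2$. Indeed, $J$ is non-decreasing in $k$, and replacing a larger $k$ by $\lfloor m/2\rfloor$ changes the right-hand side of (15) by $O(1)$. We may also assume $k>64\sqrt m$, since otherwise that side is $O(1)$.

Now (4) and (16) give $J^2\le4k\sqrt m\le k^2/16$, so $j=J+1\le k/2$. By the maximality of $J$,

$$
\lambda<\Lambda_k(j)-\Lambda_m(j)\le\frac{j^2(m-k)}{(k+1/2)(m+1/2)}+O(j^4/k^3).
$$

Multiply by $(k+1/2)/(m-k)$. The error term becomes $O(j^4/(k^2m))=O(1)$, and the main term becomes $j^2/(m+1/2)\le\Lambda_m(J)+2$. $\square$

Two further thresholds follow. If $k/m$ is fixed and $m$ is large, the exponent $1/2$ is attained in this range of $n$ exactly when $k\ge m/2$. If $n=m^\alpha$ for a fixed $\alpha>1$, the minimax regret tends to zero exactly when $k\ln m/m\to\infty$. Thus a large multiple of $\sqrt m$ labels suffices for a small regret with unlimited data, but polynomially many examples need on the order of $m/\ln m$ labels each.

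## 4. Relationship to Prior Work

Our lower bounds may seem to conflict with the finding of Dembczyński et al. (2012) that label dependence can be ignored. The explanation lies in the weights. Once the weighted marginals $\Delta_i$ are known, nothing else matters. Under normalization, however, the $\Delta_i$ themselves depend on interactions of very high order.

Both normalization and dependence are needed for this effect. For constant weights, the losses of Dembczyński et al. have order 1. For conditionally independent labels, $\Delta_i-\Delta_j$ is a positive multiple of $P(Y_i=1\mid x)-P(Y_j=1\mid x)$, so order 1 suffices again.

The closest negative results are qualitative. Wu et al. (2021) show that several particular univariate losses, including the unweighted ones, are inconsistent for $m\ge4$. Chaudhuri & Tewari (2015) show that online ranking under this normalized measure has linear regret when only the top label is revealed. Theorems 3.1–3.3 cover every surrogate of a given order and every inspection strategy, and quantify the error as a function of $m$, $k$ and $n$. Measuring the degree of inconsistency follows Osokin et al. (2017) and Struminsky et al. (2018). The loss $\ell_D$ is a regularized linear loss of the type used by Duchi et al. (2010) and Gao & Zhou (2011), with different weights.

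The scale $\sqrt m$ comes from polynomial approximation. Approximating $1/s$ in relative error amounts to approximating the OR function, whose degree at error $\delta$ is $\Theta(\sqrt{m\log(1/\delta)})$ (Nisan & Szegedy, 1994; Buhrman et al., 1999). The same phenomenon governs approximate inclusion–exclusion (Linial & Nisan, 1990; Kahn et al., 1996). The link between such bounds and distributions with equal marginals was developed by Bogdanov et al. (2016). Estimates in the spirit of Lemma 3.1 appear in Bogdanov et al. (2019) and Williamson (2021). What we add here is the reduction for ranking in both directions, together with bounds that identify the constant in the exponent.

Finally, the exponent in Corollary 3.1, including its transition at one half, was found by Polyanskiy et al. (2017) for *lossy population recovery*. There, one estimates probabilities of binary strings from samples whose bits are erased independently. Theorem 3.3 differs in three respects. It concerns the choice of a ranking, which accounts for the factor $m$. Its lower bound allows the learner to choose the labels adaptively. It also describes the entire transition from the power law to the positive bias caused by a hard limit on the number of inspected labels.

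## 5. Numerical Illustration

The obstruction is already visible with four labels. Consider the uniform distributions on

$$
\{1000,\ 1011,\ 0110,\ 0101\}\qquad\text{and}\qquad\{0100,\ 0111,\ 1010,\ 1001\}.
$$

They agree on every pair of labels, but their weighted marginals are $(8,6,7,7)/48$ and $(6,8,7,7)/48$. By (2), the two regrets of any score vector sum to $1/8$. Every surrogate of order 2 therefore has bias at least $1/16$.

The largest benchmark used by Dembczyński et al. (2012) has $m=101$ labels. For this $m$, consistency requires order 99. In contrast, $\ell_{36}$ has order 33, and by Lemma 3.2 and (4) its bias is at most $4\exp(-36^2/203)<0.007$.

For large $m$, Corollary 3.1 gives the following rates, up to logarithmic factors.

| Fraction of labels inspected | $1/10$ | $1/4$ | $1/3$ | $1/2$ |
| --- | --- | --- | --- | --- |
| Minimax rank regret | $(m/n)^{1/18}$ | $(m/n)^{1/6}$ | $(m/n)^{1/4}$ | $(m/n)^{1/2}$ |

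## 6. Conclusions

We have shown that the dependence of consistent univariate losses on the whole label vector is essentially unavoidable. Every consistent surrogate for the normalized rank loss must have terms that involve all but at most two labels. If a small bias is acceptable, a multiple of $\sqrt m$ labels is necessary and sufficient. With partially annotated data and many labels, the square-root rate is available only when half of the labels are inspected.

Our upper and lower bounds differ by factors that are polylogarithmic in the inverse regret, and we have not determined these factors. It would also be useful to know which restrictions on label dependence, short of independence, make a constant order sufficient.
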